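# Combinatorial Bandits with Non-Linear Rewards via Analytic Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial combinatorial bandits in which a learner picks $K$ of $N$ arms and earns a non-linear link function of their average value. For non-polynomial links, known regret guarantees are vacuous for about $N^K$ rounds. We show that, for analytic links, the number of rounds needed to reach average regret $\varepsilon$ is instead governed by the degree of polynomial approximation of the link. For logistic links of slope $B$, with $K$ large and $N\ge(2K)^4$, this number is $N^{\Theta(e^{B/2}\log(1/\varepsilon))}$ under full-bandit feedback. Under semi-bandit feedback, it is $N^{O(B\log(B/\varepsilon))}$.

## 1 Introduction.

In a combinatorial bandit, a learner repeatedly selects a set of arms and sees only the outcome of that selection. Such problems appear in recommendation, assortment planning, and ensemble selection. When rewards are linear, regret $\mathrm{poly}(N)\sqrt T$ is attainable against an adversary [1, 2]. This holds whether the learner sees only its reward (*full-bandit* feedback) or the value of every selected arm (*semi-bandit* feedback). Click and purchase probabilities, however, are non-linear functions of the total value on offer.

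The state of the art for such *link functions* is due to Han, Wang, and Chen [3]. For every non-polynomial link, they show that the minimax full-bandit regret is of order $\min\{T,\sqrt{N^KT}\}$, up to logarithms and factors that depend on $K$ and the link. This is the regret of treating all sets as unrelated arms.

Their result leaves two questions open. First, what is the regret when $T\ll N^K$, which covers every realistic horizon? There, the result places the average regret only between an unspecified function of $K$ and $1$. Second, how much does semi-bandit feedback help?

We answer both questions for analytic links. We connect a random set to a target set by exchanging each arm with probability $\theta$. The expected reward is a polynomial in $\theta$ that inherits every derivative bound of the link, uniformly in $K$. Its first $d$ Taylor coefficients at $\theta=0$ can be estimated in $N^{O(d)}$ rounds, and analytic continuation carries them to $\theta=1$.

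Our contributions are as follows:

- We give a full-bandit algorithm that reaches average regret $\varepsilon$ in $N^{O(\log(1/\varepsilon))}$ rounds for every fixed analytic link. The exponent does not depend on $K$.
- We bound the optimal exponent from both sides by the degree needed to approximate the link within $\varepsilon^{\Theta(1)}$. For concave links, the lower bound requires $\varepsilon\le K^{-4}$.
- We prove this lower bound under semi-bandit feedback, thereby also extending the lower bounds of [3] to that model.
- We determine the exponent for logistic links up to absolute constants. It is linear in the slope under semi-bandit feedback and exponential under full-bandit feedback.

Sections 2 and 3 cover earlier work and background, and Sec. 4 introduces path polynomials. Our theorems appear in Sec. 5 and are applied in Sec. 6. Sec. 7 concludes, and the appendices contain the proofs.

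## 2 Related Work.

**Generalized Linear Bandits.** If arm values do not change over time, the problem is a stochastic generalized linear bandit. A logistic link of slope $B$ is then learned in $\mathrm{poly}(N,e^B,1/\varepsilon)$ rounds [4, 5]. Rajaraman et al. [6] study the initial period of linear regret in such models. With adversarial values, we find that an exponential of $B$ moves into the exponent of $N$.

**Approximate Regret.** For submodular rewards, polynomial horizons suffice to compete with a $1-1/e$ fraction of the best set [7, 8]. We compete with the best set itself.

**Polynomial Extrapolation.** Özcan et al. [9] replace an analytic link by a polynomial, making the multilinear extension of a known objective tractable. We use this replacement in our semi-bandit bound. Approximate inclusion–exclusion [10] predicts values of large sets from those of small ones, and has been applied to choice models [11]. Cortez et al. [12] extrapolate in a Bernoulli parameter to estimate treatment effects in polynomial models.

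**Analytic Continuation.** Truncating a Taylor series after a logarithmic change of variables is Barvinok's interpolation method [13]. Trefethen [14] quantifies the exponential cost of continuation along a strip.

**Connection to Other Works.** The closest work is [3]. Its lower bound hides a set whose reward is unaffected by partial overlaps. Our logistic lower bound follows this plan, but uses an explicit Blaschke product to keep the gap independent of $K$. Our semi-bandit lower bound uses the hidden-parity idea of Simchowitz et al. [15] for Best-of-$K$ bandits. We place the parity on blocks of arms, and add rounds that make whole blocks optimal.

## 3 Technical Preliminaries.

### 3.1 Combinatorial Bandits.

Let $\mathcal S$ be the family of $K$-subsets of $\{1,\dots,N\}$, and let $\mathcal H$ be a known family of links $h:[0,1]\to[0,1]$. Before play, an adversary fixes $h_t\in\mathcal H$ and $\mathbf v_t\in[0,1]^N$ for $t\le T$. Rewards are
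$$f_t(S)=h_t(\bar v_t(S)),\qquad \bar v_t(S)=\frac1K\sum_{i\in S}v_{t,i}.$$
After playing $S_t\in\mathcal S$, the learner receives one of the following:

1. **Full-bandit feedback.** A Bernoulli variable with mean $f_t(S_t)$.
2. **Semi-bandit feedback.** The link $h_t$ and the values $(v_{t,i})_{i\in S_t}$.

The regret is $\max_S\sum_tf_t(S)-\mathbb E\sum_tf_t(S_t)$. Its minimax values satisfy $R_T^{\rm semi}\le R_T^{\rm full}$, because the second feedback can simulate the first. The *horizons* $T^{\rm semi}(\varepsilon)$ and $T^{\rm full}(\varepsilon)$ are the least $T\ge1$ for which the respective regret is at most $\varepsilon T$, where $0<\varepsilon<1$.

The model of [3] has reward $g(\sum_{i\in S}v_{t,i})$. It is the case $\mathcal H=\{h\}$ with $h(s)=g(Ks)$. Running Exp3 [16] on $\mathcal S$ gives
$$T^{\rm full}(\varepsilon)\le\varepsilon^{-2}N^{K+2}.\tag{3.1}$$

### 3.2 Polynomial Approximation.

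We write $\|\cdot\|$ for the supremum norm on $[0,1]$, and set
$$E_m(h)=\min_{\deg p\le m}\|h-p\|,\qquad D(\varepsilon)=\min\{m\ge0:E_m(h)\le\varepsilon\},$$
$$\Delta_\tau^dh(x)=\sum_{j=0}^d(-1)^{d-j}\binom djh(x+j\tau).$$
A link is *analytic* if it extends holomorphically to a neighborhood of $[0,1]$. For $\rho>1$, let $\mathcal E_\rho$ be the open ellipse with foci $0,1$ and semi-axes $(\rho\pm\rho^{-1})/4$. We use two classical results.

**Theorem 3.1** (Bernstein; see [17, Ch. 8]). *If $h$ is holomorphic and bounded by $M$ on $\mathcal E_\rho$, then its Chebyshev coefficients on $[0,1]$ satisfy $|a_j|\le2M\rho^{-j}$, and $E_m(h)\le2M\rho^{-m}/(\rho-1)$.*

**Theorem 3.2** (Whitney, with Sendov's constant [18]). *For continuous $h$ and $d\ge1$,*
$$E_{d-1}(h)\le6\max\{|\Delta_\tau^dh(x)|:0\le x\le x+d\tau\le1\}.$$

## 4 Path Polynomials.

Let $N\ge(2K)^4$. Fix a function $h$, values $\mathbf v$, and a target $S\in\mathcal S$. For $A$ uniform on $\mathcal S$, let
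$$\pi_l=\mathbb P[|A\cap S|=l],\qquad\varphi(l)=\mathbb E\big[h(\bar v(A))\,\big|\,|A\cap S|=l\big].$$
The *path polynomial* is
$$\Phi(\theta)=\sum_{l=0}^K\binom Kl\theta^l(1-\theta)^{K-l}\varphi(l)=\sum_{j\ge0}\Phi_j\theta^j.\tag{4.1}$$
It is linear in $h$, and $\Phi(1)=h(\bar v(S))$. Like a classical Bernstein polynomial, it is at least as smooth as $h$:

**Lemma 4.1.** *If $h\in C^j[0,1]$, then $\|\Phi^{(j)}\|\le\|h^{(j)}\|$. In particular, if $h$ is a polynomial of degree $m$, then $\deg\Phi\le m$.*

Its low-order coefficients can be estimated from one random set, for all targets at once:

**Lemma 4.2.** *Let $Y\in[-2,2]$ have conditional mean $h(\bar v(A))$ given $A$. With $l=|A\cap S|$, let*
$$Z_j(S)=(-1)^{j-l}\binom Kj\binom jl\frac{Y}{\pi_l}.$$
*Then $\mathbb EZ_j(S)=\Phi_j$ and $|Z_j(S)|\le4N^{2j}$.*

Both lemmas are proved in App. A.

## 5 Main Results.

### 5.1 Motivation and Intuition.

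In $N^d$ random plays, a learner sees overlaps of size only $O(d)$ with a given target. It thus learns $O(d)$ Taylor coefficients of $\Phi$, and must predict $\Phi(1)$ from them. With semi-bandit feedback, it can evaluate any polynomial in place of the link, so the cost is that of best approximation. With full-bandit feedback, it must continue $\Phi$ itself along a narrow strip.

### 5.2 Assumptions.

The first assumption is in force throughout. The second is used where stated.

**Assumption 1.** $N\ge(2K)^4$.

**Assumption 2.** There are $M,\Lambda\ge1$ such that $\|h^{(j)}\|\le M\,j!\,\Lambda^j$ for all $h\in\mathcal H$ and $j\ge0$.

By Cauchy's estimates, every single analytic link satisfies Asm. 2.

### 5.3 A Continuation Estimator.

We estimate the reward of $S$ by $\sum_{j\le d}c_jZ_j(S)$, with the following coefficients.

**Lemma 5.1.** *Let $\Lambda\ge1$, $\delta=e^{-\pi\Lambda/2}$, and $d\ge1$. There are real $c_0,\dots,c_d$ such that, for every $M\ge0$ and every polynomial $\Phi$ with $\|\Phi^{(j)}\|\le Mj!\Lambda^j$ for all $j\ge0$,*
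$$\Big|\Phi(1)-\sum_{j\le d}c_j\Phi_j\Big|\le30Me^{-\delta d/2}.$$
*Moreover, $|c_j-1|\le30\cdot2^je^{-\delta d/2}$.*

The proof is in App. B. We feed these estimates to exponential weights.

> **Algorithm 1:** Exponential weights with continuation
>
> 1. Input: $c_0,\dots,c_d$ and rates $\gamma,\eta$. Let $p_1$ be uniform on $\mathcal S$.
> 2. In round $t$, with probability $1-\gamma$, play $S_t\sim p_t$ and set $\hat f_t=0$.
> 3. Otherwise, play a uniform set $A$, obtain $Y$ from the feedback, and set $\hat f_t(S)=\gamma^{-1}\sum_{j\le d}c_jZ_j(S)$ for all $S$.
> 4. Set $p_{t+1}(S)\propto p_t(S)e^{\eta\hat f_t(S)}$ and return to step 2.

**Theorem 5.1.** *Alg. 1 attains regret at most $\varepsilon T$ for all $T\ge\frac12\varepsilon^{-3}N^{13d}$ in each of the following cases.*

*(a) Feedback is full-bandit, Asm. 2 holds, and $d=\lceil2e^{\pi\Lambda/2}\log(240M/\varepsilon)\rceil$.*

*(b) Feedback is full-bandit, $\mathcal H=\{h\}$ with $h$ analytic, $\varepsilon\le\varepsilon_h$, and $d=\lceil C_h(1+D(\varepsilon^3))\rceil$. The constants $\varepsilon_h,C_h>0$ depend only on $h$.*

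*(c) Feedback is semi-bandit, and $d\ge1$ satisfies $E_d(h)\le\varepsilon/8$ for all $h\in\mathcal H$.*

The proof is in App. C. In case (a), the algorithm needs no information about the links beyond $M$ and $\Lambda$.

### 5.4 Lower Bounds.

The approximation error also limits every learner that sees individual values.

**Theorem 5.2.** *Let $\mathcal H=\{h\}$ with $h\in C^2[0,1]$ not affine. There is $c_h>0$ such that, for all $1\le d\le K$ and all $T$,*
$$R_T^{\rm semi}\ge w\,12^{-d-2}E_{d-1}(h)\,\min\Big\{T,\sqrt{\big(N/(2K^2)\big)^d\,T}\Big\},$$
*where $w=c_h$ if $h$ is not concave, and $w=c_hK^{-3}$ otherwise.*

Fix $K$, and take $d=K$, or $d=\deg h$ for a polynomial of lower degree. This gives the rates of [3] under semi-bandit feedback. Letting $d$ depend on $\varepsilon$ answers our first question.

**Corollary 5.1.** *Let $\mathcal H=\{h\}$ with $h$ analytic and not affine. There are $c,C,\varepsilon_h>0$, depending only on $h$, such that for $\varepsilon\le\varepsilon_h$,*
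$$N^{\frac12\min\{K,\,D(\varepsilon^c)\}}\le T^{\rm semi}(\varepsilon)\le T^{\rm full}(\varepsilon)\le\varepsilon^{-3}N^{C\min\{K,\,D(\varepsilon^3)\}}.$$
*If $h$ is concave, the first inequality also requires $\varepsilon\le K^{-4}$.*

Both statements are proved in App. E, using a testing lemma from App. D.

The constants in Cor. 5.1 depend on the link, and this is where the feedback models differ. Let $\sigma(x)=1/(1+e^{-x})$, and define
$$\mathcal H_B=\{s\mapsto\sigma(Bs+b):b\in\mathbb R\},\qquad h_B(s)=\sigma\big(B(s-\tfrac12)\big)\in\mathcal H_B.$$

**Theorem 5.3.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for $B\ge16$, $\varepsilon\le\varepsilon_0$, and $\ell=\log(1/\varepsilon)$.*

*(a) For $\mathcal H_B$ and every $K$,*
$$T^{\rm full}(\varepsilon)\le N^{Ce^{B/2}\ell},\qquad T^{\rm semi}(\varepsilon)\le N^{CB(\ell+\log B)}.$$

*(b) If $K\ge Be^{B/2}\ell$, then $T^{\rm full}(\varepsilon)\ge N^{ce^{B/2}\ell}$ for $\mathcal H_B$, and $T^{\rm full}(\varepsilon)\ge N^{ce^{B/8}\ell}$ for $\{h_B\}$.*

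*(c) If $K\ge2$ and $B\ge16\log K$, then $T^{\rm full}(\varepsilon)\ge N^{K/6}$ for $\{h_B\}$.*

*(d) If $\varepsilon\le B^{-4}$ and $K\ge(B\ell)^2$, then $T^{\rm semi}(\varepsilon)\ge N^{cB\ell}$ for $\{h_B\}$.*

The proof is in App. F. The family $\mathcal H_B$ satisfies Asm. 2 with $M=1$ and $\Lambda=B/\pi$. Hence part (b) shows that the factor $e^{\pi\Lambda/2}$ in Thm. 5.1(a) is optimal up to an absolute constant.

### 5.5 Time Complexity.

Our bounds count rounds of interaction. Like Exp3 on $\mathcal S$, Alg. 1 keeps $\binom NK$ weights, so it does not run in polynomial time. The lower bounds allow unlimited computation.

## 6 Examples.

Tab. 1 lists the order of $\log T(\varepsilon)/\log N$ for three models, where $\ell=\log(1/\varepsilon)$.

**Table 1:** Horizon exponents, in the ranges of Thm. 5.3 and Cor. 5.1, when they are below $K$.

| Model | Link | Semi-bandit | Full-bandit |
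|---|---|---|---|
| Logistic | $\sigma(Bs+b)$, $b\in\mathbb R$ | $B\ell$ | $e^{B/2}\ell$ |
| Assortment, $B$ fixed | $Bs/(1+Bs)$ | $\ell$ | $\ell$ |
| Coverage, $N\ge\ell$ | $1-e^{-s}$ | $\ell/\log\ell$ | $\ell/\log\ell$ |

### 6.1 Logistic Clicks.

For $\mathcal H_B$ with $B\ge16$ and $N\le T\le N^{K/(4B)}$, the minimax regret is
$$R_T^{\rm full}=\Theta(1)\cdot T^{\,1-\Theta(e^{-B/2}/\log N)},$$
with absolute constants. The upper bound is Thm. 5.1(a). The lower bound is Lem. F.1 with $d=\lceil2\log T/\log N\rceil$.

The separation between feedback models already occurs for one known link. For $h_B$ with $B=16\log K$ and $\varepsilon=\varepsilon_0$, semi-bandit feedback needs $N^{O(\log K\log\log K)}$ rounds, whereas full-bandit feedback needs $N^{\Theta(K)}$.

### 6.2 Assortment Selection.

In the multinomial logit model with item weights $v_i$ and outside weight $K/B$, the purchase probability has link $h(s)=Bs/(1+Bs)$. Since $\Delta_{1/d}^d$ annihilates polynomials of degree below $d$, the mean value theorem for differences gives
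$$E_{d-1}(h)\ge2^{-d}|\Delta^d_{1/d}h(0)|\ge(2d)^{-d}\min_{[0,1]}|h^{(d)}|.\tag{6.1}$$
Here $\min|h^{(d)}|=d!\,B^d/(1+B)^{d+1}$. Together with Thm. 3.1, this yields $D(\varepsilon)=\Theta(\ell)$ for fixed $B$.

### 6.3 Probabilistic Coverage.

Suppose each selected arm independently satisfies a user with probability $1-e^{-v_i/K}$. The link is then $1-e^{-s}$. By (6.1) and Taylor's theorem, $e^{-1}(2d)^{-d}\le E_{d-1}\le1/d!$. Thus $D(\varepsilon)=\Theta(\ell/\log\ell)$.

## 7 Conclusion.

Analytic links can be learned long before the $\binom NK$ sets have been explored. Best approximation bounds the semi-bandit horizon, while full-bandit feedback can force the learner to pay for analytic continuation.

Some cases remain open. For the single link $h_B$, our dependence on the slope lies between $e^{B/8}$ and $e^{B/2}$. We do not determine the horizon for concave links when $\varepsilon>K^{-4}$. Nor do we determine it for assortments whose outside weight stays fixed as $K$ grows.

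## References

[1] N. Cesa-Bianchi and G. Lugosi, "Combinatorial bandits," *J. Comput. Syst. Sci.*, 2012.

[2] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, 2014.

[3] Y. Han, Y. Wang, and X. Chen, "Adversarial combinatorial bandits with general non-linear reward functions," *ICML*, 2021.

[4] S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári, "Parametric bandits: The generalized linear case," *NeurIPS*, 2010.

[5] L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq, "Improved optimistic algorithms for logistic bandits," *ICML*, 2020.

[6] N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran, "Statistical complexity and optimal algorithms for nonlinear ridge bandits," *Ann. Statist.*, 2024.

[7] M. Streeter and D. Golovin, "An online algorithm for maximizing submodular functions," *NeurIPS*, 2008.

[8] I. Nikolaou and E. Terzi, "Efficient online submodular maximization with bandit feedback," arXiv:2611.11808, 2026.

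[9] G. Özcan, A. Moharrer, and S. Ioannidis, "Submodular maximization via Taylor series approximation," *SDM*, 2021.

[10] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, 1990.

[11] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins, "Tight bounds for learning RUMs from small slates," *NeurIPS*, 2024.

[12] M. Cortez, M. Eichhorn, and C. L. Yu, "Staggered rollout designs enable causal inference under interference without network knowledge," *NeurIPS*, 2022.

[13] A. Barvinok, *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[14] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT Numer. Math.*, 2020.

[15] M. Simchowitz, K. Jamieson, and B. Recht, "Best-of-K bandits," *COLT*, 2016.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

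[17] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[18] B. Sendov, "On the theorem and constants of H. Whitney," *Constr. Approx.*, 1987.

## A Proofs of Path Polynomial Properties

### A.1 Proof of Lemma 4.1

Write $S=\{i_1,\dots,i_K\}$, and let $i'_1,\dots,i'_K$ be a uniform sequence of distinct arms outside $S$. For $\mathbf x\in\{0,1\}^K$, form $A(\mathbf x)$ by taking $i_k$ when $x_k=1$ and $i'_k$ otherwise. Then
$$\bar v(A(\mathbf x))=\bar v(A(\mathbf 0))+\sum_kx_k\tau_k,\qquad|\tau_k|\le1/K.$$
Let $G$ be the multilinear extension of $\mathbf x\mapsto h(\bar v(A(\mathbf x)))$.

Suppose the $x_k$ are independent Bernoulli variables with mean $\theta$. Given $\sum_kx_k=l$, the set $A(\mathbf x)$ is uniform among the sets that overlap $S$ in $l$ arms. Hence $\Phi(\theta)=\mathbb E\,G(\theta,\dots,\theta)$, where the expectation is over the $i'_k$.

The $j$-th derivative of $G(\theta,\dots,\theta)$ is a sum of at most $K^j$ mixed partial derivatives in distinct coordinates $k_1,\dots,k_j$. For $\theta\in[0,1]$, each is an average of finite differences of the form
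$$\int_0^{\tau_{k_1}}\!\!\cdots\int_0^{\tau_{k_j}}h^{(j)}(s+u_1+\dots+u_j)\,du_j\cdots du_1.$$
Every argument of $h^{(j)}$ is a convex combination of values $\bar v(A(\mathbf x))$, so it lies in $[0,1]$. Each term is therefore at most $K^{-j}\|h^{(j)}\|$ in absolute value. ∎

### A.2 Proof of Lemma 4.2

Expanding (4.1) gives $\Phi_j=\binom Kj\sum_l(-1)^{j-l}\binom jl\varphi(l)=\mathbb EZ_j(S)$. Moreover, $\pi_0\ge1-K^2/N\ge1/2$, and for $l<K$,
$$\frac{\pi_{l+1}}{\pi_l}=\frac{(K-l)^2}{(l+1)(N-2K+l+1)}\ge\frac1{KN}.$$
Since $Z_j(S)=0$ for $l>j$, we get $|Z_j(S)|\le4(2K^2N)^j\le4N^{2j}$. ∎

## B Proof of Lemma 5.1

Let $r=1-\delta$, $R=1-\delta/2$, and
$$\psi(z)=-\frac2{\pi\Lambda}\log(1-z).$$
This map is holomorphic on the unit disc, with $\psi(0)=0$ and $\psi(r)=1$. Consider
$$I=\frac1{2\pi i}\oint_{|z|=R}\frac{\Phi(\psi(z))}{z-r}\Big(\frac rz\Big)^{d+1}\Big(\frac\delta{1-z}\Big)^2dz.$$
The residue at $r$ is $\Phi(1)$. As $\psi(0)=0$, the residue at $0$ is a real linear combination of $\Phi_0,\dots,\Phi_d$, whose coefficients depend only on $\Lambda$ and $d$. We define the $c_j$ by $I=\Phi(1)-\sum_{j\le d}c_j\Phi_j$.

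To bound $I$, fix $z$ with $|z|=R$ and write $1-z=se^{i\alpha}$, where $|\alpha|<\pi/2$. Then $s\cos\alpha\ge\delta/2$. Let $u=\Lambda\,\mathrm{dist}(\psi(z),[0,1])$. If $u<1$, expanding $\Phi$ at the nearest point of $[0,1]$ gives $|\Phi(\psi(z))|\le M/(1-u)$. There are three cases.

1. If $\delta\le s\le1$, then $\mathrm{Re}\,\psi(z)\in[0,1]$ and $u=2|\alpha|/\pi$. Hence $1-u\ge\frac2\pi\cos\alpha\ge\delta/(\pi s)$.
2. If $s>1$, then $|z|<1$ gives $s<2$ and $\cos\alpha>s/2>1/2$. Measuring the distance to $0$, we get $u\le\frac2\pi\sqrt{(\log2)^2+(\pi/3)^2}<4/5$.
3. If $s<\delta$, then $s\ge\delta/2$ and $\cos\alpha>1/2$. Measuring the distance to $1$ gives the same bound $u<4/5$.

Since $s\ge\delta/2$, all three cases give $|\Phi(\psi(z))|\le10Ms/\delta$.

Next, $|z-r|\ge\delta/2$ implies $s\le|z-r|+\delta\le3|z-r|$. Also, $r/R\le e^{-\delta/2}$. Therefore
$$|I|\le30Me^{-\delta d/2}\,\frac\delta{2\pi}\oint_{|z|=R}\frac{|dz|}{|1-z|^2}=30Me^{-\delta d/2}\,\frac{\delta R}{1-R^2}\le30Me^{-\delta d/2}.$$
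Finally, $\Phi(\theta)=\theta^j$ satisfies the hypothesis with $M=2^j$, which gives the bound on $|c_j-1|$. ∎

## C Proof of Theorem 5.1

We first analyze Alg. 1 for an arbitrary estimator of small bias.

**Lemma C.1.** *Let $d\ge1$, $|Y|\le2$, and $|c_j|\le31\cdot2^j$. Suppose that $|f_t(S)-\sum_jc_j\mathbb EZ_j(S)|\le\varepsilon/8$ for all $t$ and $S$. Then, for suitable $\gamma$ and $\eta$, Alg. 1 has regret at most $\varepsilon T$ for all $T\ge\frac12\varepsilon^{-3}N^{13d}$.*

*Proof.* By Lem. 4.2 and $N\ge16$,
$$\Big|\sum_jc_jZ_j(S)\Big|\le248(2N^2)^d\le N^{5d}=:W.$$
Set $\gamma=\varepsilon/4$ and $\eta=\gamma^2/W^2$, so that $|\eta\hat f_t|\le1$. The usual potential argument, based on $e^x\le1+x+x^2$ for $|x|\le1$, gives for every $S$
$$\sum_t\hat f_t(S)-\sum_t\langle p_t,\hat f_t\rangle\le\frac{K\log N}\eta+\eta\sum_t\langle p_t,\hat f_t^2\rangle.$$
Given the past, each $\hat f_t(S)$ has bias at most $\varepsilon/8$ and second moment at most $W^2/\gamma$. Exploration costs at most $\gamma$ per round. The regret is thus at most
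$$\frac{\varepsilon T}4+\gamma T+\frac{\eta W^2T}\gamma+\frac{K\log N}\eta=\frac{3\varepsilon T}4+\frac{16W^2K\log N}{\varepsilon^2}.$$
The claim follows from $64K\log N\le N^3/2$. ∎

**Case (a).** Let $Y$ be the observed bit, and use the coefficients of Lem. 5.1. By Lem. 4.1, the bias is at most $30Me^{-\delta d/2}\le\varepsilon/8$.

**Case (b).** Here all constants depend only on $h$, and $Y$ is again the observed bit. Choose $\rho>1$ such that $h$ is bounded and holomorphic on $\mathcal E_\rho$. Let $m=D(\varepsilon^3)$, and let $p$ be the Chebyshev series of $h$ truncated at degree $m$.

For $j>m$, orthogonality gives $|a_j|\le2E_m(h)\le2\varepsilon^3$, while Thm. 3.1 gives $|a_j|\le C\rho^{-j}$. Taking the geometric mean, $|a_j|\le C'\varepsilon^{3/2}\rho^{-j/2}$. The $j$-th Chebyshev polynomial is bounded by $\rho^{j/4}$ on $\mathcal E_{\rho^{1/4}}$. Hence $|h-p|\le M':=C''\varepsilon^{3/2}$ on that ellipse. By Cauchy's estimates, $\|(h-p)^{(j)}\|\le M'j!\Lambda^j$ for some $\Lambda\ge1$ that depends only on $\rho$.

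Apply Lem. 5.1 with this $\Lambda$ and $d=\lceil2(m+1)\log(2\Lambda)/\delta\rceil>m$, and then reset $c_0,\dots,c_m$ to $1$. The new rule is exact on the path polynomial of $p$, which has degree at most $m$. On the path polynomial of $h-p$, Lemmas 4.1 and 5.1 bound its error by
$$30M'e^{-\delta d/2}\Big(1+\sum_{j\le m}(2\Lambda)^j\Big)\le30M'e^{-\delta d/2}(2\Lambda)^{m+1}\le30M'.$$
This is at most $\varepsilon/8$ for small $\varepsilon$.

**Case (c).** Let $p$ be a best degree-$d$ approximation of $h_t$. From the feedback, the learner computes $Y=p(\bar v_t(A))\in[-2,2]$. Take all $c_j=1$. By Lemmas 4.1 and 4.2, $\sum_{j\le d}\mathbb EZ_j(S)=p(\bar v_t(S))$, which is within $\varepsilon/8$ of $f_t(S)$. ∎

## D A Testing Lemma

Both lower bounds use the following variant of the argument in [16]. Let $U$ be a random index. Let $\mu_0$ and $\mu_U$ be distributions over $(h,\mathbf v)$, with mean rewards $F_0$ and $F_U$. Call a set $S$ *revealing* for $U$ if its feedback has different laws under $\mu_0$ and $\mu_U$.

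**Lemma D.1.** *Suppose that:*

1. *For every $S$ and $U$, the feedback law under $\mu_U$ has density at most $2$ with respect to that under $\mu_0$.*
2. *Every fixed $S$ is revealing with probability at most $q\le1/4$ over $U$.*
3. *For every $U$, some maximizer $S_U$ of $F_0$ satisfies $F_U(S_U)\ge F_0(S_U)+\Gamma$.*

*Then the minimax regret is at least $\frac\Gamma6\min\{T,\sqrt{T/q}\}$. In particular, if $\Gamma>6\varepsilon$, the horizon exceeds $1/q$.*

*Proof.* Let $\lambda=\frac13\min\{1,(qT)^{-1/2}\}$. The adversary draws $U$, and then draws all rounds independently from $(1-\lambda)\mu_0+\lambda\mu_U$. Let $n_U$ count the revealing plays.

In a revealing round, the feedback density relative to $\mu_0$ is $1+\lambda\chi$, where $|\chi|\le1$ and $\mathbb E_0\chi=0$. The divergence in that round is $-\mathbb E_0\log(1+\lambda\chi)\le\lambda^2$. By the chain rule and Pinsker's inequality, the expectation of $n_U$ against this adversary, given $U$, is at most
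$$\mathbb E_0n_U+T\lambda\sqrt{\mathbb E_0n_U/2}.$$
By Jensen's inequality, the average over $U$ is at most $qT+T\lambda\sqrt{qT/2}\le T/2$.

The feedback law determines the mean reward, so a non-revealing set earns at most $\max F_0$. The best set earns at least $\max F_0+\lambda\Gamma$. The expected regret is therefore at least $\lambda\Gamma T/2$, and some fixed sequence of rounds attains this. ∎

## E Proofs of Theorem 5.2 and Corollary 5.1

### E.1 Hiding a Parity among Blocks

**Lemma E.1.** *Let $\mathcal H=\{h\}$ with $h\in C^2[0,1]$. Let $\kappa,\alpha>0$ and $J=[a-\alpha,a+\alpha]\subseteq[0,1]$. Assume one of the following:*

*(i) $h''\ge\kappa$ on $J$, and $w=\kappa\alpha^2/(2\|h''\|)$.*

*(ii) $h''\le-\kappa$ on $J$, and $w=\kappa\alpha^2/(4K^3)$.*

*Let $1\le d\le K$ and $x,x+2d\tau\in[0,1]$. Then Lem. D.1 applies to semi-bandit feedback with*
$$q=(2K^2/N)^d,\qquad\Gamma=w\,2^{-r-1}|\Delta_\tau^dh(x)|,$$
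*for some $r\le2d$. If $K\ge d^2$, then $r=d$.*

*Proof.* Let $L=\lfloor K/d\rfloor\ge K/(2d)$ and $r=\lfloor K/L\rfloor$. Then $d\le r\le2d$. If $K\ge d^2$, then $K-dL<d\le L$, so $r=d$.

We will partition the arms into blocks, calling those of size $L$ *regular*. Under a distribution $\nu$, each block $b$ draws an independent uniform sign $\xi_b$. Its arms have value $x$ if $\xi_b=-1$, and value $x+\tau K/L\in[0,1]$ otherwise. We set $\mu_0=w\nu+(1-w)\nu'$, choosing the partition and $\nu'$ so that the following holds:

(∗) There are at least $N/(2K)$ regular blocks. Any $d$ of them are contained in a maximizer of $F_0$ that meets at most $r+1$ blocks.

*Case (i).* Use $\lfloor N/L\rfloor$ regular blocks and at most one smaller block. Under $\nu'$, the arms of block $b$ have value $a+\alpha\xi_b$. The vector $y_b=|S\cap b|/K$ lies in the polytope
$$P=\Big\{\mathbf y:0\le y_b\le L/K,\ \sum_by_b=1\Big\}.$$
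For some $a'$ and $|\alpha'|\le1/2$, we have $F_0(S)=\Psi(\mathbf y)$, where
$$\Psi(\mathbf y)=(1-w)\,\mathbb Eh(a+\alpha\langle\mathbf y,\xi\rangle)+w\,\mathbb Eh(a'+\alpha'\langle\mathbf y,\xi\rangle).$$
Along a unit direction in $P$, the second derivative of $\Psi$ is at least $(1-w)\kappa\alpha^2-w\|h''\|/4$. This is non-negative, as $w\le1/8$.

Thus $\Psi$ is convex and symmetric. The vertices of $P$ are the permutations of one vector, which has $r$ entries $L/K$, one entry $1-rL/K$, and zeros elsewhere. Every vertex therefore maximizes $\Psi$, which proves (∗).

*Case (ii).* Use one short block of size $K-rL$ (if this is positive), one long block with size in $(K,K+L]$, and regular blocks for all other arms. Under $\nu'$, each block with at least two arms independently picks a uniform ordered pair of distinct arms. These get values $a+\alpha$ and $a-\alpha$, and all other arms get $a$.

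A union of blocks earns exactly $h(a)$ under $\nu'$. Any other set splits a block of size at most $2K$, and separates that block's pair with probability at least $1/K$. Its average value then has mean $a$ and variance at least $\alpha^2/K^3$. It thus earns at most $h(a)-2w$ under $\nu'$.

Moreover, $\kappa\alpha^2\le2h(a)-h(a-\alpha)-h(a+\alpha)\le2$, so $w\le1/2$ and $(1-w)2w\ge w$. No advantage under $\nu$ can outweigh this loss, so some union of blocks maximizes $F_0$. Every such union of size $K$ consists of $r$ regular blocks and the short block, if present. By symmetry they all have the same value, which proves (∗).

*Planting.* Let $U$ be a uniform set of $d$ regular blocks, and let $S_U$ be given by (∗). Define
$$\chi_U=\prod_{b\in U}\xi_b\cdot\mathbf 1\{\xi_b=-1\text{ for every other block that meets }S_U\}.$$
If $S_U$ meets $k\le r+1$ blocks, then
$$\mathbb E_\nu\big[\chi_U\,h(\bar v(S_U))\big]=2^{-k}\Delta_\tau^dh(x).$$
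Obtain $\mu_U$ from $\mu_0$ by multiplying $\nu$ by the density $1\pm\chi_U$, using the sign of $\Delta_\tau^dh(x)$. This gives conditions 1 and 3 of Lem. D.1.

If $S$ misses a block of $U$, averaging over that block's sign cancels $\chi_U$, so $S$ is not revealing. A set meets at most $K$ blocks. It therefore meets all blocks of $U$ with probability at most $(2K^2/N)^d\le1/4$. ∎

### E.2 Proof of Theorem 5.2

If $h$ is not concave, case (i) of Lem. E.1 holds on some interval. Otherwise case (ii) does, because $h$ is not affine.

A $d$-th difference with step $3\tau$ is a sum of $3^d$ such differences with step $\tau$, all within the same interval. By Thm. 3.2, there are thus $x,\tau\ge0$ with $d\tau\le1/3$, $x+d\tau\le1$, and
$$|\Delta_\tau^dh(x)|\ge3^{-d}E_{d-1}(h)/6.$$
If $x+2d\tau>1$, then $x>1/3\ge d\tau$, and we replace $(x,\tau)$ by $(x+d\tau,-\tau)$. This preserves $|\Delta_\tau^dh(x)|$ and ensures $x+2d\tau\in[0,1]$. Lem. E.1 now gives
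$$\Gamma\ge w\,12^{-d-1}E_{d-1}(h),\tag{E.1}$$
and Lem. D.1 completes the proof. ∎

### E.3 Proof of Corollary 5.1

The upper bound follows from Thm. 5.1(b) and (3.1).

For the lower bound, Thm. 3.1 gives $E_{d-1}(h)\le C\rho^{-d}$. Hence (E.1) implies $\Gamma\ge c'wE_{d-1}(h)^b$, where $b=1+\log12/\log\rho$. Take $c=1/(8b)$ and $d=\min\{K,D(\varepsilon^c)\}$. For small $\varepsilon$, we have $d\ge1$ and $E_{d-1}(h)>\varepsilon^c$.

In both the concave and the non-concave case, $w\ge c_h\varepsilon^{3/4}$. Thus $\Gamma\ge c'c_h\varepsilon^{7/8}>6\varepsilon$ for small $\varepsilon$. By Asm. 1, $1/q\ge N^{d/2}$, and Lem. D.1 applies. ∎

## F Proof of Theorem 5.3

### F.1 Part (a)

Differentiating the partial fraction expansion of $\sigma$ gives, for real $x$ and $j\ge1$,
$$|\sigma^{(j)}(x)|=j!\,\Big|\sum_{n\in\mathbb Z}\big(x-(2n+1)\pi i\big)^{-j-1}\Big|\le\frac{2\,j!}{\pi^{j+1}}\cdot\frac{\pi^2}8\le\frac{j!}{\pi^j}.$$
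So Asm. 2 holds with $M=1$ and $\Lambda=B/\pi$, and Thm. 5.1(a) gives the full-bandit bound.

Next, $|\sigma(x)|\le1$ whenever $|\mathrm{Im}\,x|\le\pi/2$. Thm. 3.1 with $\rho=1+\pi/B$ yields $E_d(h)\le Be^{-d/B}$ for all $h\in\mathcal H_B$. Thm. 5.1(c) then gives the semi-bandit bound. In both bounds, the factor $\varepsilon^{-3}\le N^{3\ell}$ is absorbed into the constant $C$. ∎

### F.2 Parts (b) and (c)

We construct a mixture of logistic rewards that equals exactly $1/2$ until the learner plays $d$ hidden arms together.

**Lemma F.1.** *Let $B\ge16$. Set $\beta=B$ for the family $\mathcal H_B$, and $\beta=B/4$ for $\{h_B\}$. For $1\le d\le K/2$, Lem. D.1 applies to full-bandit feedback with*
$$q=N^{-d/2},\qquad\Gamma=\frac1{50}\exp\Big(-44\,d\,e^{-\beta(1-d/K)/2}\Big).$$

*Proof.* Let $\lambda=\tanh(\beta/2)$. For $\theta\in[0,1]$ and $t\in[0,2\pi]$, define
$$u(\theta)=1-\frac\beta2(1-\theta),\qquad a(t)=-\operatorname{artanh}(\lambda\cos t).$$
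Both lie in $[-\beta/2,\beta/2]$. Let $z=z(\theta)\in(-1,1)$ solve
$$\frac{2z}{1+z^2}=\lambda\tanh u(\theta).$$
The addition formula for $\tanh$ gives
$$\tanh(u+a)-\tanh a=\frac{2z\,(1-\lambda^2\cos^2t)}{\lambda(1-z^2)}\cdot\frac{1-z^2}{1-2z\cos t+z^2}.\tag{F.1}$$
The last factor is the Poisson kernel of the unit disc.

Let $z_j=z(j/K)$, and define
$$Q(\zeta)=\frac{(1-\zeta^2)^2}4\prod_{j=0}^{d-1}\frac{\zeta-z_j}{1-z_j\zeta},\qquad\omega(t)=\frac{\mathrm{Re}\,Q(e^{it})}{1-\lambda^2\cos^2t}.$$
The function $Q$ is holomorphic near the closed disc, and $|Q(e^{it})|=\sin^2t$. Hence $|\omega(t)|\le1$.

*The adversary.* Under $\mu_0$, every reward is $1/2$. Let $U$ be uniform on $\mathcal S$, and write $\theta=|S\cap U|/K$. Under $\mu_U$, draw $t$ uniformly, and then a sign $\xi$ with mean $\omega(t)$. With probability $1/2$ each, use one of the reward functions
$$S\mapsto\sigma\big(2\xi(u(\theta)+a(t))\big),\qquad S\mapsto\sigma\big(-2\xi a(t)\big).$$

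Each has the form $\sigma(y(\theta))$, where $y$ is affine with slope at most $\beta$ in absolute value and $|y|\le2\beta$. Within $\mathcal H_B$, such a function is realized by a suitable intercept and $\mathbf v\in\{\mathbf 1_U,\mathbf 1-\mathbf 1_U,\mathbf 0\}$. For $h_B$, assign value $\frac12+y(1)/B$ to the arms of $U$ and $\frac12+y(0)/B$ to all others. These values lie in $[0,1]$ because $2\beta=B/2$.

Since $\sigma(2y)=\frac12+\frac12\tanh y$, Eq. (F.1) and Poisson's formula give
$$F_U(S)=\frac12+\frac{z(1-z^2)}{8\lambda}\prod_{j=0}^{d-1}\frac{z-z_j}{1-z_jz},\qquad z=z(\theta).\tag{F.2}$$
Thus $S$ is revealing only if $|S\cap U|\ge d$. This has probability at most $\binom Kd(K/N)^d\le N^{-d/2}\le1/4$. Condition 1 of Lem. D.1 holds because the feedback under $\mu_0$ is a fair bit.

*The gap.* Take $S_U=U$, so that $z=z(1)$. As $\lambda\tanh1\in[\tanh^21,\tanh1]$, we have $z\in[1/4,1/2]$. The prefactor in (F.2) is therefore at least $1/50$.

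Let $u_j=u(j/K)$. Since $\beta\ge4$ and $j\le K/2$, we have $u_j\le0$ and $z_j\le0$. Moreover, $y_j:=\lambda\tanh|u_j|\ge\tanh^2u_j$, so
$$\frac{1-|z_j|}{1+|z_j|}=\sqrt{\frac{1-y_j}{1+y_j}}\le\frac1{\cosh u_j}\le2e^{u_j}.$$
The $j$-th factor of the product in (F.2) is $b_j=(z+|z_j|)/(1+z|z_j|)\ge\max\{1/4,|z_j|\}$. Hence
$$-\log b_j\le4(1-b_j)\le16e^{u_j}\le44\,e^{-\beta(1-d/K)/2}.$$
Summing over $j$ proves the lemma. ∎

For (b), take $d=\lceil e^{\beta/2}\ell/400\rceil$. For small $\varepsilon_0$, we have $d\le e^{\beta/2}\ell/200\le K/\beta$. Then
$$\Gamma\ge\tfrac1{50}e^{-44\sqrt e\,\ell/200}\ge\sqrt\varepsilon/50>6\varepsilon.$$

For (c), take $d=\lfloor K/2\rfloor\ge K/3$. Since $\beta\ge4\log K$, we get $\Gamma\ge e^{-22}/50$, which exceeds $6\varepsilon$ for small $\varepsilon_0$.

In both cases, Lem. D.1 gives $T^{\rm full}(\varepsilon)>N^{d/2}$. ∎

### F.3 Part (d)

Let $d$ be the largest odd integer not exceeding $B\ell/640$. For small $\varepsilon_0$, we have $d\ge\max\{B,B\ell/1280\}$. Also, $K\ge d^2$.

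We apply Lem. E.1(i) to $h_B$ with $a=1/2-2/B$ and $\alpha=1/B$. As $\sigma''$ is positive on $[-3,-1]$ and $|\sigma''|\le1$, this gives $w\ge c_1B^{-2}$ for an absolute constant $c_1>0$.

Choose $x=3/8$ and $\tau=1/(4d)$, so that the difference is centered at $1/2$. Let $P=8\pi d/B$. From the identity
$$\sigma(y)=\frac12+\int_0^\infty\frac{\sin(sy)}{\sinh(\pi s)}\,ds,$$
we obtain
$$2^{-d}|\Delta_\tau^dh_B(x)|=\Big|\int_0^\infty\frac{\sin^d(\pi s/P)}{\sinh(\pi s)}\,ds\Big|.$$
The integrals over consecutive intervals of length $P$ alternate in sign. Each is at most $e^{-\pi P}\le1/2$ times the previous one in absolute value. The first is at least
$$e^{-\pi P}\,\frac P\pi\int_0^\pi\sin^dt\,dt\ge e^{-\pi P}\,\frac{2P}{\pi(d+1)}\ge\frac8Be^{-80d/B}.$$
Consequently,
$$\Gamma\ge2c_1B^{-3}e^{-80d/B}\ge2c_1\varepsilon^{3/4}\varepsilon^{1/8}>6\varepsilon$$
for small $\varepsilon_0$. Lem. D.1 gives $T^{\rm semi}(\varepsilon)>N^{d/2}$. ∎
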